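# The size of weights for threshold gates, up to a polynomial factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every $n$ there is a threshold function of $n$ inputs such that, in any realization by integer weights, every weight has absolute value at least $2^{-n}n^{n/2-C}$. Here $C$ is an absolute constant. This is within a polynomial factor of the classical upper bound.

**Keywords:** threshold function, integer weights, ill-conditioned matrices, complementary sequences.

**AMS classification:** 68R05

## 1 Introduction

A threshold gate with weights $w_1,\dots,w_n$ and threshold $t$ maps $x\in\{-1,1\}^n$ to $\operatorname{sign}(\sum_i w_ix_i-t)$. The weights can always be chosen to be integers. How large they must be is a basic question for threshold circuits and neural networks; see [6] for the role of weight size in circuits.

The classical upper bound [10] says that integers of absolute value at most $2^{-n}(n+1)^{(n+1)/2}$ always suffice. For $n\ge 8$ a power of 2, Håstad [9] gave an explicit function for which every weight has absolute value at least
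$$\frac1{2n}\,e^{-4n^{\beta}}\,2^{-n}n^{n/2},\qquad \beta=\log(3/2).$$
All logarithms are to base 2. Håstad pointed out that no comparably sharp bound was known for other $n$. Alon and Vũ [1] connected the problem to matrices with large inverses and obtained, for all $n$, the lower bound $2^{-(2+o(1))n}n^{n/2}$ on the largest weight.

These results leave a gap of $\exp(O(n^{0.585}))$ at powers of 2 and an exponential gap in general. We reduce the gap to a polynomial for every $n$. Our function requires
$$|w_i|\ge 2^{-n}n^{n/2-C}\qquad\text{for all } i.$$
Thus the number of bits needed for a weight, in the worst case, is $\frac n2\log n-n+O(\log n)$.

The main idea is to build a sign matrix of order about $n$ whose linear system reduces to two recurrences. Each has about $n/4$ steps and multiplies by about $n/4$ at every step, so that running one after the other gives roughly $(n/4)^{n/2}$. The order of this matrix must be divisible by a slowly growing number. A second construction supplies the missing variables and gains nearly a factor $\sqrt n$ from each of them.

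Section 2 proves the lower bound. It uses certain matrices of polynomials, which we construct in Section 3 with the help of a theorem of Drappeau and Shao [3]. Section 4 compares the result with the upper bound, and Section 5 contains some remarks.

## 2 A function all of whose weights are large

It is convenient to start from a statement about matrices.

**Theorem 2.1** *There is an absolute constant $C$ such that, for all sufficiently large $n$, some invertible $n\times n$ matrix with entries in $\{0,1\}$ has a column $\omega$ in its inverse satisfying*
$$2^{-n}n^{n/2-C}\le|\omega_1|<|\omega_i|\qquad\text{for all } i\ne1 .$$

Our main result follows from this, and we give the deduction first.

**Theorem 2.2** *There is an absolute constant $C$ such that for every $n$ there is a threshold function $F$ of $n$ inputs with the following property. If $F(x)=\operatorname{sign}(\sum_i w_ix_i-t)$ with integers $w_i$, then $|w_i|\ge 2^{-n}n^{n/2-C}$ for all $i$.*

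**Proof:** For bounded $n$, take the AND function and enlarge $C$. For large $n$ we choose signs as Alon and Vũ do [1]. Identify inputs with points $b\in\{0,1\}^n$. Let $b_1,\dots,b_n$ be the rows of the matrix $Z$ from Theorem 2.1, and let $b_0=0$. Any affine function $\ell(b)=w\cdot b-t$ satisfies $Zw=(\ell(b_j)-\ell(b_0))_{j=1}^n$. Hence
$$w_1=\sum_{j=0}^n c_j\ell(b_j),$$
where $(c_1,\dots,c_n)$ is the first row of $Z^{-1}$ and $c_0=-\sum_{j\ge1}c_j$. If $\omega$ is column $k$ of $Z^{-1}$, then $c_k=\omega_1$. The $c_j$ sum to zero, so $\sum_j|c_j|\ge2|\omega_1|$.

Let $\epsilon_j$ be the sign of $c_j$, taken to be $1$ if $c_j=0$. Define an affine function $\tilde\ell$ by $\tilde\ell(b_k)=\epsilon_k$ and $\tilde\ell(b_j)=\delta\epsilon_j$ for $j\neq k$. Its weight vector $\tilde w$ tends to $\pm\omega$ as $\delta\to0$. Fix $\delta>0$ so small that $|\tilde w_i|>|\tilde w_1|$ for all $i\ne1$, and let $F=1$ exactly where $\tilde\ell\ge0$.

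In an integer realization of $F$ on $\{0,1\}^n$, we may take the threshold in $\mathbb Z+\frac12$. Then $\epsilon_j\ell(b_j)\ge\frac12$ for all $j$. Thus every integer realization has $|w_1|\ge|\omega_1|$.

Suppose that some integer realization has $|w_i|<|\omega_1|$. Return to $\pm1$ inputs, and negate inputs so that $\tilde w\ge0$. Now $F$ is monotone. A negative weight can therefore only belong to an irrelevant input, and such a weight can be negated. So we may assume $0\le w_i<w_1$.

Changing $(x_1,x_i)$ from $(1,-1)$ to $(-1,1)$ increases $\tilde w\cdot x$ and decreases $w\cdot x$, so it cannot change $F$. Hence $F$ is symmetric in these two inputs. Exchanging $w_1$ and $w_i$ gives a realization whose first weight is too small, a contradiction. ■

We turn to Theorem 2.1. The first lemma allows us a few exceptional rows and columns, and also some small coordinates.

**Lemma 2.3** *For every $c$ there is a $c'$ with the following property. Let $Z$ be an invertible integer matrix of order $N$. Assume that its entries have absolute value at most $c$, and lie in $\{0,1\}$ outside $c$ rows and $c$ columns. Let $\omega$ be a column of $Z^{-1}$, and let $J$ be a proper subset of the indices such that:*

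1. *$|\omega_j|\ge\Lambda>0$ for $j\notin J$;*
2. *each row of $Z$ has at most $c$ nonzero entries in the columns $J$.*

*Then some invertible $\{0,1\}$-matrix of order exactly $N+c'$ has a column $\omega'$ in its inverse with $\Lambda/2\le|\omega'_1|<|\omega'_i|$ for all $i\neq1$.*

**Proof:** Regard $Z$ as a system of equations. A column $j$ with entries bounded by $b$ can be *cleared* as follows. Add unknowns $x_i',x_i''$ for $1\le i\le b$, with equations
$$x_i'+x_j=0,\qquad x_i''+x_1'=0 .$$
In each old equation, replace the multiple of $x_j$ by an equal sum of distinct new unknowns. Column $j$ and all new rows and columns now have entries in $\{0,1\}$. The new diagonal block is unitriangular, and its Schur complement is the old matrix. So the new matrix is invertible, and the old inverse is the leading block of its inverse.

The transposed operation clears a row. Each row it creates is supported on the old row's support and the new columns.

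Choose $j_0\notin J$ minimizing $|\omega_{j_0}|$. Add an unknown $x_*$ with the equation $2x_*-x_{j_0}=0$. Clear the exceptional columns, and then the exceptional rows, including the new one. Keep the name $\omega$ for the extended column of the inverse. Let $J'$ consist of $J$ and the unknowns created by clearing. The number of nonzero entries that a row has in the columns $J'$ is bounded in terms of $c$.

Choose $k$ maximizing $|\omega_k|$. For each $j\in J'\setminus\{k\}$, take $x_j+2x_k$ as an unknown in place of $x_j$. Its value has absolute value at least $|\omega_k|$. This substitution changes only column $k$, whose entries remain bounded in terms of $c$. Clear that column, which creates unknowns with values $\pm\omega_k$.

Every coordinate other than $\omega_*$ now has absolute value at least $2|\omega_*|$, and $|\omega_*|\ge\Lambda/2$. Number $x_*$ first. If the number of clearings and the bound $b$ used in each are fixed in terms of $c$, then the number of added unknowns depends only on $c$. ■

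We next describe the raw material for our matrix. For a matrix $G(z)$ of real Laurent polynomials, write $G^*(z)=G(1/z)^T$. A *$(K,a)$-array* is a $K\times K$ matrix $G(z)$ whose entries have the form $\sum_{j=0}^{a-1}\pm z^j$ and which satisfies
$$G^*G=Ka\,I .$$

From now on $n$ is large. By Theorem 3.1 below, there is an even $K\le\sqrt{\log n}$ such that $(K,a)$-arrays exist for all $a\le n$. Let $c_0=4+c'$, where $c'$ is given by Lemma 2.3 for $c=5$. Write
$$n=2Km+g+c_0,\qquad 2\le g\le 2K+1,$$
and put
$$a=\lfloor m/2\rfloor-1,\qquad h=Km,\qquad L=h/2,\qquad Q=Ka .$$
Then $g\le\log n$, the number $Q$ is even, and $Q=n/4-O(K)$. Fix a $(K,a)$-array $G$.

Index the coordinates of $\mathbb R^h$ by pairs $(p,i)$ with $0\le p<L$ and $i\in\{1,2\}$. Such an index is determined by its *position* $p\bmod m$ and its *type* $2\lfloor p/m\rfloor+i\in\{1,\dots,K\}$.

Define an $h\times h$ matrix $U$ as follows. Suppose that the row $(p,i)$ and the column $(p',i')$ have types $k$ and $k'$. If $p'-p\equiv j+1\pmod m$ with $0\le j<a$, the entry is the coefficient of $z^j$ in $G_{kk'}$. Otherwise it is zero. Thus $U$ is obtained from $zG(z)$ by substituting a cyclic shift of order $m$ for $z$, and $U^TU=QI$.

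Let $S$ be the cyclic shift $e_p\mapsto e_{p+1}$ of $\mathbb R^L$, and put $V=(S\otimes I_2)U^T$. Then
$$VU=Q(S\otimes I_2),\qquad VV^T=QI .$$
The nonzero entries of $U$ are those with $p'-p\in\{1,\dots,a\}$ modulo $m$. Since $m$ divides $L$, the nonzero entries of $V$ are those with $p'-p\in\{-a-1,\dots,-2\}$ modulo $m$. As $m\ge2a+2$, these two sets of residues are disjoint and do not contain $0$.

Let $D$ be the $L\times L$ matrix with $D_{pp'}=1$ if $p\ne p'$ and $p'-p$ lies in neither set, and $D_{pp'}=0$ otherwise. Put
$$B=I_L\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}+D\otimes\begin{pmatrix}1&-1\\1&-1\end{pmatrix},$$
$$A=\begin{pmatrix}I&I\\I&-I\end{pmatrix}\begin{pmatrix}I&U\\V&B\end{pmatrix}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$

For $u,v\in\mathbb R^h$, write $[u,v]=(u+v,u-v)\in\mathbb R^{2h}$, and call $r=v-Vu$ the *residual* of $[u,v]$. For $\xi\in\mathbb R^h$, define $\xi^+,\xi^-\in\mathbb R^L$ by $\xi^\pm_p=\xi_{p,1}\pm\xi_{p,2}$.

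**Lemma 2.4** *The matrix $A$ has entries $\pm1$ and is invertible, and the entries of $A^{-1}$ are bounded by $n^{O(1)}$. If $r$ is the residual of $[u,v]$, then $\frac12A[\eta,\xi]=[u,v]$ holds if and only if*
$$\eta=u-U\xi,\qquad (I+QS)\xi^-=-r^-,\qquad (I-QS)\xi^+=r^+-2D\xi^- .$$

**Proof:** At every place, exactly one of $I,U,V,B$ has a nonzero entry, and that entry is $\pm1$. Each block of $A$ has the form $I\pm U\pm V\pm B$, so $A$ is a sign matrix.

The equation $\frac12A[\eta,\xi]=[u,v]$ says that $\eta+U\xi=u$ and $V\eta+B\xi=v$. Eliminating $\eta$ gives
$$B\xi-Q(S\otimes I_2)\xi=r.$$
The stated equations follow from $(B\xi)^-=-\xi^-$ and $(B\xi)^+=\xi^++2D\xi^-$.

The matrices $I\pm QS$ have inverses of $\ell_\infty$ operator norm at most $1/(Q-1)$. Solving for $\xi^-$, $\xi^+$ and $\eta$ in turn proves the remaining claims. ■

These are the two recurrences mentioned in the introduction. We now prepare to use the $g$ spare variables. Identify a vector $(y_p)\in\mathbb R^L$ with the polynomial $\sum_p y_pz^p$, and put
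$$\rho=\lfloor n^{3/2}/\log^{12}n\rfloor .$$

**Lemma 2.5** *Let $M_{lk}$, for $0\le l,k<g$, be integers of absolute value at most $\rho$. There are vectors $f_0,\dots,f_{g-1}\in\{-1,0,1\}^{2h}$ with disjoint supports whose residuals satisfy*
$$r_l^-(z)\equiv\sum_k M_{lk}z^k\pmod{z^g-1}.$$

**Proof:** Let $d_k\in\mathbb R^h$ be $1$ at $(p,1)$ and $-1$ at $(p,2)$ when $p\equiv k\pmod g$, and zero elsewhere. These vectors have disjoint supports, each of size at least $h/(2g)$. Put $q_k=V^Td_k$. We seek $f_l=[u_l,v_l]$, where the $2g$ vectors $u_l,v_l\in\{-1,0,1\}^h$ have disjoint supports and
$$d_k\cdot v_l-q_k\cdot u_l=M_{lk}\qquad\text{for all } l,k. \tag{1}$$

Since $VV^T=QI$, the $q_k$ are orthogonal and $n^2/(18g)\le\|q_k\|_2^2\le n^2$. We claim that also
$$\|q_k\|_\infty\le\sqrt n\log^2n .$$
Every entry of $G$ has modulus at most $\sqrt Q$ on the unit circle. A sum of its coefficients along an arithmetic progression is an integral of that entry against a dilated and shifted Dirichlet kernel, whose $L^1$ norm is $O(\log n)$. Such a sum is therefore $O(\sqrt Q\log n)$.

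A coordinate of $q_k$ is the product of a row of $U$ with $(S^T\otimes I_2)d_k$. On the indices of one type, the row is a cyclic rotation of the coefficient list of an entry of $G$, padded with zeros. On the same indices, the other vector is plus or minus the indicator of an arithmetic progression, except possibly at $p=L-1$. Each of the $K$ types thus contributes at most two progression sums and one further term. This proves the claim.

Now put $\bar u_l=-\sum_k M_{lk}\,q_k/\|q_k\|_2^2$. Then
$$q_k\cdot\bar u_l=-M_{lk},\qquad \|\bar u_l\|_\infty\le\varepsilon:=18\log^{-8}n .$$
Independently assign each of the $h$ coordinates to at most one $l$, giving coordinate $j$ to $l$ with probability $|\bar u_{l,j}|$. This is possible because $g\varepsilon<1$. Let $u_{l,j}$ be the sign of $\bar u_{l,j}$ if $j$ is assigned to $l$, and zero otherwise.

The integer $\delta_{lk}=M_{lk}+q_k\cdot u_l$ has mean zero and variance at most $\varepsilon n^2$. So the number of assigned coordinates plus $\sum_{l,k}|\delta_{lk}|$ has expectation at most
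$$g\varepsilon n+g^2\sqrt\varepsilon\,n=O(n/\log^2n)<h/(2g).$$
Fix an outcome below the last bound. For each $l$ and $k$ we can then take $|\delta_{lk}|$ unused coordinates in the support of $d_k$, all distinct, and put signs on them in $v_l$ so that $d_k\cdot v_l=\delta_{lk}$. This gives (1). ■

Apply the lemma so that, modulo $z^g-1$,
$$r_0^-\equiv-\rho,\qquad r_l^-\equiv z^{l-1}-\rho z^l\quad(1\le l<g).$$
For signs $\theta,\theta'$ to be chosen, define three more vectors:
$$\begin{aligned}
f_g&=[0,\ e_{g-1,1}+\theta(e_{g,1}-e_{0,1})],\\
f'&=[0,\ e_{L-1,1}-e_{L-1-g,1}+\theta'(e_{1,1}+e_{1,2})],\\
f''&=[0,\ e_{0,1}+e_{0,2}+3\cdot\mathbf 1].
\end{aligned}$$
Consider the following square system in the unknowns $x=[\eta,\xi]$, $y_0,\dots,y_g$, $\alpha$ and $\gamma$:
$$\tfrac12Ax=\sum_{l=0}^g y_lf_l+\alpha f'+\gamma f'', \tag{2}$$
$$d_k\cdot\xi=0\quad(0\le k<g),\qquad \xi^-_{L-1}=0, \tag{3}$$
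$$\xi^+_1=\xi^+_0,\qquad y_0=1. \tag{4}$$

**Lemma 2.6** *For suitable $\theta$ and $\theta'$, the system (2)–(4) has a unique solution, and every coordinate of $x$ has absolute value at least $\frac12\rho^gQ^{h-g-4}$.*

**Proof:** By Lemma 2.4, equation (2) determines $x$ from the other unknowns. If $r$ is the residual of its right-hand side, then $\xi^-$ is the unique polynomial of degree less than $L$ with
$$(1+Qz)\xi^-(z)\equiv-r^-(z)\pmod{z^L-1}.$$
Condition (3) says that $\xi^-$ is divisible by $z^g-1$ and has degree at most $L-2$. In that case the congruence is an equality, so $(z^g-1)(1+Qz)$ divides $r^-$. Conversely, if this divisibility holds, then $\xi^-=-r^-/(1+Qz)$ satisfies (3).

Modulo $z^g-1$ we have
$$r^-\equiv\sum_{k=0}^{g-1}(y_{k+1}-\rho y_k)z^k .$$
Since $y_0=1$, divisibility by $z^g-1$ is equivalent to $y_l=\rho^l$ for all $l$.

Put $\zeta=-1/Q$. After division by $\zeta^g-1$, the remaining condition $r^-(\zeta)=0$ becomes
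$$\alpha\zeta^{L-1-g}+\theta\rho^g+\kappa=0,$$
where $\kappa$ does not depend on $\alpha$, $\gamma$, $\theta$ or $\theta'$. This determines $\alpha$, and hence $\xi^-$. For one choice of $\theta$,
$$|\alpha|\ge\rho^gQ^{L-1-g}.$$

Next let $R=(I-QS)^{-1}$. Then
$$(Re_0)_p=\frac{Q^p}{1-Q^L},\qquad Re_1=SRe_0,\qquad R\mathbf 1=\frac{\mathbf 1}{1-Q}.$$
By Lemma 2.4, $\xi^+$ is the sum of $2\gamma R(e_0+3\cdot\mathbf 1)+2\theta'\alpha Re_1$ and a vector independent of $\gamma$ and $\theta'$. The equation $\xi_1^+=\xi_0^+$ therefore reads
$$\gamma(Q-1)=\theta'\alpha(Q^{L-1}-1)+\kappa',$$
with $\kappa'$ independent of $\gamma$ and $\theta'$. This determines $\gamma$, so the system has exactly one solution. For one choice of $\theta'$,
$$|\gamma|\ge|\alpha|Q^{L-2}\ge\rho^gQ^{h-g-3}.$$

It remains to estimate $x$. Let $\hat x=[\hat\eta,\hat\xi]$ solve $\frac12A\hat x=f''$. Then
$$\hat\xi_{p,i}=(Re_0)_p+\frac3{1-Q},$$
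and the two halves of $\hat x$ are $(-U\pm I)\hat\xi$. Each row of $-U\pm I$ has $Q+1$ nonzero entries, all equal to $\pm1$, so its sum is odd.

The constant part of $\hat\xi$ thus contributes at least $3/(Q-1)$ in absolute value to every coordinate of $\hat x$. The other part has $\ell_1$ norm $2/(Q-1)$. Hence $|\hat x_j|\ge1/(Q-1)$ for all $j$.

Finally, $|y_l|\le|\alpha|$ for all $l$, so Lemma 2.4 gives
$$\|x-\gamma\hat x\|_\infty\le n^{O(1)}|\alpha|\le\frac{|\gamma|}{2Q}.$$
It follows that $|x_j|\ge|\gamma|/(2Q)$ for all $j$. ■

**Proof:** (Of Theorem 2.1) We bring the system into the form required by Lemma 2.3. The equation $d_k\cdot\xi=0$ can be written $(d_k,-d_k)\cdot x=0$. These $g$ rows have disjoint supports, so by negating coordinates of $x$ we can make all their coefficients $0$ or $1$.

Move all terms of (2) to the left. Since $f_0,\dots,f_{g-1}$ have disjoint supports, by negating rows we can make all coefficients of $y_0,\dots,y_{g-1}$ equal to $0$ or $1$.

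These changes replace $A$ by another sign matrix $A'$. Add an unknown $s$ with the equation $2s=\sum_jx_j$, and write
$$\tfrac12A'x=\tfrac12(A'+\mathbf 1\mathbf 1^T)x-s\mathbf 1 .$$
Multiply the equations $\xi^-_{L-1}=0$ and $\xi_1^+=\xi_0^+$ by 2 to make them integral.

We now have an invertible integer matrix of order $2h+g+4$ with entries bounded by $4$. Its entries lie in $\{0,1\}$ outside three rows and the columns of $y_g,\alpha,\gamma,s$. Only the equation $y_0=1$ is inhomogeneous, so the solution is a column of the inverse. Let $J$ consist of all unknowns other than the coordinates of $x$. Each row has at most five nonzero entries in these columns.

Lemma 2.3 with $c=5$ gives a $\{0,1\}$-matrix of order $2h+g+c_0=n$. Its inverse has a column $\omega$ with
$$\tfrac14\rho^gQ^{h-g-4}\le|\omega_1|<|\omega_i|\qquad(i\ne1).$$
We have $h-g-4=n/2-3g/2-O(1)$ and $Q=\frac n4(1-O(K/n))$. The left-hand side is therefore at least
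$$\left(\frac n4\right)^{n/2}\left(\frac{\rho}{n^{3/2}}\right)^{g}e^{-O(K)}n^{-O(1)}
\ \ge\ 2^{-n}n^{n/2-O(1)}(\log n)^{-O(K)} .$$
Since $K\le\sqrt{\log n}$, the last factor is $n^{-o(1)}$. ■

## 3 Arrays of every length

Our arrays are known as binary complete complementary codes. The doubling rule below is due to Golay [5], and multiplication of lengths by interleaving is standard; see [8] for constructions of this kind. Craigen [2] and Du and Jiang [4] built Hadamard matrices by adding lengths of complementary sequences.

There is also recent work on the asymptotic existence of Hadamard matrices. See [11], and see [12] for a bound claimed by Kolpakov that involves the iterated logarithm. We claim no new result about Hadamard orders. What we need is the polynomial identity $G^*G=KaI$, so we prove the required statement directly.

Let $\tau(a)$ be the least $k\ge1$ for which a $(2^k,a)$-array exists, and put $T(n)=\max_{a\le n}\tau(a)$. Sylvester's Hadamard matrices are $(2^k,1)$-arrays. Tensoring with them shows that a $(2^k,a)$-array exists for every $k\ge\tau(a)$.

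**Theorem 3.1** *We have $T(n)=O((\log\log\log n)^3)$. In particular, $2^{T(n)}\le\sqrt{\log n}$ for all sufficiently large $n$.*

We begin with three ways of making new arrays.

**Lemma 3.2** *Let $K\ge2$ be a power of 2. From a $(K,a)$-array $G$ and a $(K,b)$-array $G'$ one obtains a $(K,2a)$-array, a $(K,Kab)$-array and a $(2K^2,a+b)$-array.*

**Proof:** The first two are
$$\begin{pmatrix}I&z^aI\\I&-z^aI\end{pmatrix}G(z)
\qquad\text{and}\qquad
G(z)\operatorname{diag}(1,z^a,\dots,z^{(K-1)a})\,G'(z^{Ka}).$$
In each entry, every required power of $z$ occurs exactly once. The array identity follows by multiplying the identities for the factors.

For the third, let $H$ be a Hadamard matrix indexed by $\mathbb Z_K$. Let $E$ be the $K^2\times K^2$ matrix whose entry in row $(p,s)$ and column $(x,y)$ is $H_{sx}$ if $x+y=p$, and zero otherwise. Then $E^TE=KI$. For any $K\times K$ matrix $P$, the entries of $E(P\otimes I)$ and $E(I\otimes P)$ at this place are, respectively,
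$$H_{s,p-y}P_{p-y,x}\qquad\text{and}\qquad H_{sx}P_{p-x,y}.$$
Each is a single entry of $P$, up to sign.

Put $X=G\otimes I$ and $Y=z^a(I\otimes G')$, and consider
$$\Gamma=\begin{pmatrix}E(X+Y)&z^{a+b-1}E(X^*-Y^*)\\E(X-Y)&-z^{a+b-1}E(X^*+Y^*)\end{pmatrix}.$$
By the preceding observation, every entry has the form $\sum_{j=0}^{a+b-1}\pm z^j$. The off-diagonal blocks of $\Gamma^*\Gamma$ vanish because $X^*$ and $Y^*$ commute. The diagonal blocks are $2K(X^*X+Y^*Y)$ and $2K(XX^*+YY^*)$, and both equal $2K^2(a+b)I$. ■

Suppose that $\tau(a_1),\dots,\tau(a_j)\le k$. The first two constructions give
$$\tau(2^sa_1\cdots a_j)\le k\qquad\text{for all } s\ge k(j-1). \tag{5}$$
Applying the third along a balanced binary tree gives
$$\tau(a_1+\dots+a_j)\le2^{\lceil\log j\rceil}(k+1)\le4jk. \tag{6}$$
Binary expansion now shows that
$$T(n)\le4\log(2n). \tag{7}$$

To improve on (7), we use the case of squares of Drappeau and Shao's result on Waring's problem with friable numbers [3].

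**Theorem 3.3** (Drappeau and Shao) *There are absolute constants $s_0$ and $C_0$ such that every sufficiently large integer $N$ is a sum of $s_0$ squares of positive integers having no prime factor larger than $(\log N)^{C_0}$.*

**Proof:** (Of Theorem 3.1) Let $2^{\lambda-1}\le N<2^\lambda$ with $\lambda$ large. Put $\nu=\lceil\log^2\lambda\rceil$ and $k=T(4^\nu)$. By (7), $k\le12\nu$.

Consider a positive integer $c<2^\mu$ with $\mu\le\lambda$. It is a sum of $O(1)$ positive integers whose prime factors are at most $2^\nu$. For large $c$ this follows from Theorem 3.3, and for bounded $c$ we use a sum of ones.

Grouping prime factors greedily writes each summand as a product of at most $\mu/\nu+1$ integers, each at most $4^\nu$. Hence (5) and (6) give
$$\tau(2^ec)=O(k)\qquad\text{whenever } e\ge12\mu. \tag{8}$$

Define $e_0=12$ and $e_{i+1}=e_i+\lfloor e_i/12\rfloor$, so that $25/24\le e_{i+1}/e_i\le13/12$. For $e_i\le\lambda$, call a number $2^{e_i}c$ with $0\le c<2^{e_{i+1}-e_i}$ an *$i$-block*. By (8), a nonzero block has $\tau=O(k)$. By (6), there is an integer $k'=O(k)$ such that $\tau(1+b)\le k'$ for every block $b$.

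Let $j$ be maximal with $e_j\le\lambda/50$, and put $s=jk'$. Then $j=O(\log\lambda)$ and $s=O(\log^3\lambda)$. Write
$$N=N_0+2^sN_1,\qquad 0\le N_0<2^{s+12},\qquad N_1\equiv1\pmod{2^{12}}.$$

We can successively choose $i$-blocks $b_i$ so that
$$P=\prod_{i=0}^{j-1}(1+b_i)\equiv N_1\pmod{2^{e_j}}.$$
Indeed, a partial product that agrees with $N_1$ modulo $2^{e_i}$ is odd, so one choice of $b_i$ extends the agreement to the modulus $2^{e_{i+1}}$. Moreover,
$$P\le2^{e_1+\dots+e_j}\le2^{25e_j}\le2^{\lambda/2}<N_1 .$$

By (5), $\tau(2^sP)\le k'$. The number $N_1-P$ is a multiple of $2^{e_j}$ and is smaller than $2^\lambda$. Since $e_j\ge\lambda/55$, its binary expansion splits into $O(1)$ blocks. Applying (6) to the nonzero terms of
$$N=N_0+2^sP+2^s(N_1-P)$$
gives $\tau(N)=O(k+T(2^{s+12}))$. We have therefore shown that
$$T(n)=O\bigl(T\bigl(2^{C_1(\log\log n)^3}\bigr)\bigr)$$
for an absolute constant $C_1$. Inserting (7) on the right gives $T(n)=O((\log\log n)^3)$. Inserting this new bound proves the theorem. ■

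## 4 Comparing with the upper bound

Let $W(n)$ be the least integer such that every threshold function of $n$ inputs has a realization with integer weights of absolute value at most $W(n)$. The classical bound ([10]; see also [9, Theorem 3.2]) gives
$$W(n)\le2^{-n}(n+1)^{(n+1)/2}\le\sqrt{e(n+1)}\;2^{-n}n^{n/2}.$$

Similarly, let $\chi(n)$ be the largest absolute value of an entry in the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$. Large inverses of this kind were studied by Graham and Sloane [7] and by Alon and Vũ [1]. Such an entry is a $\{0,1\}$-determinant of order $n-1$ divided by a nonzero integer. Hadamard's bound for these determinants gives $\chi(n)\le2^{1-n}n^{n/2}$.

Combining these bounds with Theorems 2.1 and 2.2, we obtain:

**Theorem 4.1** *As $n\to\infty$ through all integers, both $\log W(n)$ and $\log\chi(n)$ equal*
$$\frac n2\log n-n+O(\log n).$$

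## 5 Final remarks

We have not tried to optimize $C$. For large $n$, the loss is $n^{o(1)}$ apart from a bounded number of auxiliary variables and a bounded number of unused steps in the recurrences. Each of these costs a fixed power of $n$. Our proof does not decide whether $W(n)$ is within a constant factor of $2^{-n}(n+1)^{(n+1)/2}$ for every $n$.

Håstad's function has a short closed description. Ours depends on the decompositions in Section 3 and on the rounding in Lemma 2.5. It would be interesting to find an equally simple function that attains the bound of Theorem 2.2.
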